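# One Eighth of the Proxy: The Exact Disclosure Cost of Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed algorithms based on Chebyshev proxies find a global minimizer of an average of univariate objectives by reconstructing that average. The other agents, taken together, then learn everything about a local objective that is visible at the target accuracy. We ask what fraction of this information must be disclosed. For objectives that are analytic and bounded in a Bernstein ellipse with parameter $\rho$, a proxy of accuracy $\epsilon$ carries $H_\epsilon=\log^2(1/\epsilon)/(2\log\rho)$ bits, to leading order. We prove that the least possible disclosure per agent, with failure probability $\delta$, is $(1-\delta+o(1))H_\epsilon/8$. This holds for every fixed number of agents and every connected network. The upper bound comes from an algorithm that tracks complex zeros of the optimality gap, and its cost is controlled by an energy inequality. The lower bound covers all randomized interactive protocols. As a consequence, for two agents and small $\delta$, randomization reduces communication by an asymptotic factor of exactly four.

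## I. Introduction

In distributed optimization, a group of agents minimizes the average of objectives that they hold separately. These objectives often encode sensitive data, so it matters how much of them the computation exposes.

### A. Motivations

He, He, Chen, and Guan [1], [2] solve univariate nonconvex problems globally by averaging Chebyshev approximations, or proxies, of the local objectives. Their algorithm PR-CPOA [1] masks the coefficients against an adversary who misses some messages. However, every agent finishes with a uniform approximation of the global objective. If there are two agents, or if all agents but one collude, the remaining objective follows by subtraction. No masking mechanism can prevent this.

The task only asks for a minimizer, which is a single number. This raises the following question: *what fraction of its proxy must an agent give away so that a global minimizer can be found?*

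### B. Contributions

For analytic objectives, the answer is one eighth.

- We design a Zero-Tracking Chebyshev-Proxy-based Optimization Algorithm (ZT-CPOA), in which each agent publishes at most $(1+o(1))H_\epsilon/8$ bits. No separation or nondegeneracy of the minima is assumed (Theorem 3).
- We prove that in every protocol, the worst-case disclosures of any two agents add up to at least $(1-\delta-o(1))H_\epsilon/4$ (Theorem 5). The main obstacle is that the local minima of an analytic function cannot be varied independently. We overcome it by pairing the coarse digits disclosed by one agent with the fine digits disclosed by the other.
- We derive a data-privacy guarantee against the coalition of all other agents, and the leading constant of the two-agent communication complexity (Corollaries 7 and 8).

To our knowledge, it was not previously known that exchanging proxies can be improved at leading order, and no sharp constant was known for this problem.

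### C. Organization

Section II sets up the model. Section III describes ZT-CPOA, and Section IV states its guarantees and the matching lower bound. Section V discusses earlier work, and Section VI lists what remains open. The longer proofs are in the Appendix.

## II. Problem Description and Preliminaries

Logarithms are to base 2. The numbers $N\ge2$ and $\rho>1$ are fixed, implied constants may depend on them, and $\epsilon$ is sufficiently small. We write

$$L=\log\frac1\epsilon,\qquad \lambda=\log\rho,\qquad h=\ln\rho,\qquad H_\epsilon=\frac{L^2}{2\lambda}.$$

We take $L$ to be an integer, which changes $H_\epsilon$ by $O(L)$. The notation $\tilde O$ hides powers of $\log L$, and $\|\cdot\|$ is the supremum norm on $[-1,1]$.

### A. Problem Description

Agent $i$ holds $f_i$, and the goal is to solve

$$\min_{x\in[-1,1]} f(x)=\frac1N\sum_{i=1}^N f_i(x).$$

**Assumption 1.** Each $f_i$ belongs to the class $\mathcal A_\rho$ of functions that are real on $[-1,1]$, and holomorphic and bounded by 1 inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho$.

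**Assumption 2.** The network may be directed and time-varying, independently of the objectives. A flooded message reaches all agents within a known time. This holds under the network assumptions of [1].

A *protocol* exchanges finitely many binary messages and may use public and private coins. Local computation is unrestricted. The *transcript* $\Pi$ consists of the public coins, all messages, and an announced point $\hat x\in[-1,1]$. An *$(\epsilon,\delta)$-protocol* satisfies $f(\hat x)\le\min f+\epsilon$ with probability at least $1-\delta$ on every input. Announcing the output is harmless at our scale, because an accurate rounding of it has $O(L)$ bits.

### B. Preliminaries

*Chebyshev approximation* [3]. If $\sum c_nT_n\in\mathcal A_\rho$, then $|c_n|\le2\rho^{-n}$. A polynomial $p$ of degree $n$ is bounded by $\rho^n\|p\|$ in the ellipse and satisfies $\|p'\|\le n^2\|p\|$. Interpolation at the $k$ zeros of $T_k$ has Lebesgue constant at most $k$.

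*Metric entropy.* The $\epsilon$-entropy of $\mathcal A_\rho$ is $(1+o(1))H_\epsilon$ [4]. Rounding the Chebyshev coefficients gives the upper bound. For the lower bound, let $\epsilon\le\alpha<1$ and define

$$\mathcal K_\alpha=\Big\{\sum_{n\le L/\lambda}c_nT_n:\ c_n\in5\alpha\mathbb Z,\ |c_n|\le\rho^{-n}L^{-2}\Big\}\subset\mathcal A_\rho .$$

Distinct elements are more than $2\alpha$ apart, and $\log|\mathcal K_\alpha|\ge H_\alpha-O(L\log L)$.

*Rectangle property.* Given the public coins, the probability of a transcript is a product of $N$ nonnegative factors, the $i$-th depending only on $f_i$.

### C. Model of Adversaries and Privacy Requirement

The adversary of agent $i$ is the honest-but-curious coalition of all other agents. It knows $\Pi$ and $f_{-i}=(f_j)_{j\ne i}$.

**Definition 1.** The *disclosure* of agent $i$ is

$$\Lambda_i=\sup I(f_i;\Pi\mid f_{-i}),$$

where the supremum is over all joint priors on $\mathcal A_\rho^N$.

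For two agents, these mutual informations are the two terms of the internal information cost [5], [6].

PR-CPOA was designed for a weaker adversary. Against ours, it reveals $f_i$ to within $N\epsilon$. The uniform prior on $\mathcal K_{N\epsilon}$ therefore shows that its disclosure is at least $(1-o(1))H_\epsilon$.

## III. Design of ZT-CPOA

The agents communicate only through *sum queries*. In a sum query, each agent publishes an integer modulo a public modulus by flooding, and everyone adds the residues. The *cost* is the number of bits that each agent originates. The parameters are

$$m=\lceil2L/\lambda\rceil,\quad s_0=\lceil L^{0.9}\rceil,\quad b=\lceil L^{0.4}\rceil,\quad D=\lceil5L^{0.1}\rceil,$$

$$\tau=2^{-L^3},\qquad r_s=\pi2^{-s_0-sb},\qquad R_s=3L^2r_s\quad(s\ge0).$$

Two primitives, based on the fingerprinting idea of Nisan [7], allow the agents to pay only for significant digits.

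**Lemma 1.** *Let $u$ and $v$ be averages of locally held reals $u_i$ and $v_i$.*

*(a) If $|v_i|\le2^{L^3}$, then a procedure $\mathrm{Est}(v,n)$ of cost $n+O(\log^2L)$ returns $\tilde v$ with $|\tilde v-v|\le2^{-n}|v|+\tau$. It fails with probability $O(L^{-6})$.*

*(b) Let $|u_i|,|v_i|\le2^{L^2}$, $\epsilon^3\le t\le R/2\le1$, and $\ell=\log(R/t)$. A procedure $\mathrm{Div}(u,v,R,t)$, built from calls of $\mathrm{Est}$, has cost $\ell+\tilde O(\sqrt\ell)$. If $|v|\ge\epsilon^2$, $|u/v|\le R$, and no call fails, then it returns $u/v$ to within $t$.*

*Proof.* See Appendix A. ∎

Unless stated otherwise, in this section and its analysis $\tilde v$ means $\mathrm{Est}(v,1)$.

### A. Construction of Local Proxies

From $f_i=\sum c_{i,n}T_n$, agent $i$ forms

$$F_i(\theta)=\sum_{n<m}c_{i,n}\cos n\theta+\rho^{-m}\cos m\theta .$$

The last term fixes the degree and the leading coefficient. The proxies are never transmitted.

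Their average $F$ satisfies $|F(\theta)-f(\cos\theta)|=O(\epsilon^2)$ on $\mathbb R$, and $|F|\le2m+1$ for $|\operatorname{Im}\theta|\le h$. Each Taylor coefficient $a_n(c)=F^{(n)}(c)/n!$ is an average of local quantities. By Cauchy's estimate, for real $c$,

$$\sum_{n>D}n|a_n(c)|u^n\le\epsilon^4\qquad(0\le u\le L^5r_0).\tag{1}$$

### B. Coarse Localization of Critical Points

Starting with $[0,\pi]$, the agents test each current interval, discard those that fail, and bisect the others. They stop after testing the intervals of radius $r_0$.

To test $[c-r,c+r]$, put $g_n=F^{(n+1)}(c)(2r)^n/n!$. Draw $\lceil10\log L\rceil$ independent sums $v=\sum_{n\ge1}\pm g_n$ with public random signs. The interval passes if $|\tilde g_0|\le3|\tilde v|+4\tau$ for at least one of these sums.

### C. Best-First Refinement

A *node* $(c,s)$ represents the interval $[c-r_s,c+r_s]$. Its *weight* is

$$M=2\sum_{n=1}^D|\tilde a_n(c)|r_s^n+\epsilon^3.$$

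Its *key* is the average of the numbers $F_i(c)-M$, each rounded down to a multiple of $\epsilon^2$. Keys are not published. They are multiples of $\epsilon^2/N$, so one call of Est compares two keys exactly.

The surviving intervals enter a priority queue as nodes with $s=0$. The agents repeatedly remove a node $(c,s)$ of least key and apply the first rule that fits.

1. If $M\le\epsilon/4$, output $\hat x=\cos c$.
2. If a node $(c_1,s)$ with $|c-c_1|\le2L^2r_s$ has already been expanded, discard $(c,s)$.
3. Otherwise, *expand* $(c,s)$: try a Newton step, and take a splitting step if it is not accepted.

• *Newton step.* Choose $d\in\{2,\dots,D\}$ that maximizes $|\tilde a_d(c)|(L^4r_s)^d$, and compute

$$c'=c-\mathrm{Div}\big(a_{d-1}(c),\,d\,a_d(c),\,R_s,\,r_{s+1}/L\big).$$

Accept the step, and insert $(c',s+1)$, if Div returns a value, $|c'-c|\le R_s$, and

$$d|\tilde a_d(c')|u^d>4\sum_{1\le n\le D,\ n\ne d}n|\tilde a_n(c')|u^n+\epsilon^2\quad\text{for }u\in\{r_{s+1},2R_s\}.\tag{2}$$

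• *Splitting step.* Form the polynomial

$$g(u)=\sum_{n=1}^Dn\,\mathrm{Est}(a_n(c),3bD)\,R_s^nu^{n-1}.$$

For every complex root $u_j$ with $|u_j|\le2$, insert $(c+R_s\operatorname{Re}u_j,\,s+1)$.

The algorithm halts with an arbitrary output if a step is undefined, or if its cost would exceed the bound in Theorem 3.

## IV. Performance Analysis

### A. Accuracy and Disclosure

Let $F^*=\min_{\mathbb R}F$ and $\Psi=F-F^*+\epsilon$. Each expansion is charged to a nearby complex zero of $\Psi$. A zero $z$ pays about $\log(1/\operatorname{Im}z)$ bits in total. The next lemma bounds the sum of these charges. Zeros are counted with multiplicity.

**Lemma 2.** *Let $y_0=\sqrt{r_0}$. Every zero of $\Psi$ has $|\operatorname{Im}z|\ge\epsilon$, and at most $D$ zeros lie within $2y_0$ of any real point. The zeros $\mathcal Z$ with $0<\operatorname{Im}z\le y_0$ and $-y_0\le\operatorname{Re}z\le\pi+y_0$ satisfy*

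$$\sum_{z\in\mathcal Z}\log\frac1{\operatorname{Im}z}\le\frac{H_\epsilon}8+O(L^{1.1}).$$

*Proof.* See Appendix B. ∎

The constant has a simple interpretation. Having $k$ evenly spread minima of equal depth forces the oscillation of $f$ down to about $\rho^{-2k}$. Each minimum then needs to be located to only $(L-2k\lambda)/2$ bits. The product $k(L-2k\lambda)/2$ is largest at $k=L/(4\lambda)$, where it equals $H_\epsilon/8$.

**Theorem 3.** *ZT-CPOA is an $(\epsilon,1/L)$-protocol. Its cost, and hence every $\Lambda_i$, is at most*

$$B_\epsilon=\frac{H_\epsilon}8+O(L^{1.9}\log^4L).$$

*Proof.* See Appendix C. ∎

### B. Optimality

The lower bound rests on a two-party problem that models a single minimum. Set

$$k=\lfloor L/(4\lambda)\rfloor,\qquad\Delta=\lceil\sqrt L\rceil,\qquad q=2^\Delta,\qquad K=10k^3.$$

For an integer $\kappa$ and $(p,z,y)$ uniform on $[0,q)^3$, let $\mu_\kappa$ be the joint law of

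$$\xi=\big(\lfloor p\rfloor,\ \lfloor pz/q-y\rfloor-\kappa\big),\qquad\eta=\big(\lfloor z\rfloor,\lfloor y\rfloor\big).$$

**Lemma 4.** *Let $O$ be generated by a channel of the form $\Pr\{O=o\mid\xi,\eta\}=\varphi_o(\xi)\psi_o(\eta)$, with nonnegative factors. Let $d_{\rm TV}$ be the total variation distance between the laws of $O$ under $\mu_0$ and $\mu_K$. Then, under $\mu_0$,*

$$I(O;\xi\mid\eta)+I(O;\eta\mid\xi)\ge d_{\rm TV}\,\Delta-O(\log k).$$

*Proof.* See Appendix D. ∎

We find about $kL/(2\Delta)$ copies of this problem inside one prior, indexed by a minimum and a pair of scales. This gives the matching bound.

**Theorem 5.** *For every $(\epsilon,\delta)$-protocol and all $i\ne j$,*

$$\Lambda_i+\Lambda_j\ge(1-\delta)\frac{H_\epsilon}4-O(L^{3/2}\log L).$$

*One prior, independent of the protocol, witnesses both terms.*

*Proof.* See Appendix E. ∎

**Theorem 6.** *For every fixed $\delta\in(0,1)$,*

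$$\inf_{(\epsilon,\delta)\text{-protocols}}\ \max_i\Lambda_i=(1-\delta+o(1))\,\frac{\log^2(1/\epsilon)}{16\log\rho}.$$

*Proof.* Theorem 5 gives the lower bound. For the upper bound, use a public coin to give up with probability $\delta-1/L$, and run ZT-CPOA otherwise. ∎

### C. Data-Privacy

The cost bound also controls the disclosure probability in $(\alpha,\beta)$-data-privacy [1], [8], averaged over transcripts.

**Corollary 7.** *Fix $c\in(1/\sqrt8,1]$ and let $\alpha=\epsilon^c$. Let $f_i$ be uniform on $\mathcal K_\alpha$ and independent of $f_{-i}$. Under ZT-CPOA, every estimate $\hat f_i$ formed by the other agents satisfies*

$$\Pr\{\|\hat f_i-f_i\|\le\alpha\}\le2^{-(c^2-1/8-o(1))H_\epsilon}.$$

*Proof.* Given $f_{-i}$ and all coins, the estimate takes at most $2^{B_\epsilon+1}$ values. Each value is within $\alpha$ of at most one element of $\mathcal K_\alpha$. ∎

Under this prior, the network optimizes to accuracy $\epsilon$, while all other agents together cannot recover $f_i$ even to accuracy $\epsilon^{0.36}$.

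### D. Complexity

**Corollary 8.** *Let $N=2$ and fix $\delta\in(0,1)$. The least expected number of bits exchanged by an $(\epsilon,\delta)$-protocol on its worst input is $(1-\delta+o(1))H_\epsilon/4$. For deterministic protocols, the least number is $(1+o(1))H_\epsilon$.*

*Proof.* Expected communication is at least the internal information cost [6]. Hence the randomized claim follows from Theorem 5 and the protocol in Theorem 6.

Sending a rounded proxy gives the deterministic upper bound. The lower bound is a standard fooling-set argument. Append $f_1(\hat x)$ and $f_2(\hat x)$, rounded to within $\epsilon/2$, at a cost of $O(L)$ bits. If $(g,-g)$ and $(g',-g')$ have the same transcript, so do $(g,-g')$ and $(g',-g)$. Both functions $\pm(g-g')/2$ then have minimum at least $-2\epsilon$, so $\|g-g'\|\le4\epsilon$. Thus the elements of $\mathcal K_{2\epsilon}$ give distinct transcripts. ∎

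Table I summarizes the leading terms for small $\delta$.

**Table I. Comparison of leading terms**

| Method | Largest disclosure | Bits for two agents |
|---|---|---|
| Exchange of rounded proxies | $H_\epsilon$ | $H_\epsilon$ |
| ZT-CPOA | $H_\epsilon/8$ | $H_\epsilon/4$ |
| Lower bound for all protocols | $H_\epsilon/8$ | $H_\epsilon/4$ |

These results are asymptotic. We have not optimized the lower-order terms, which dominate at everyday precisions. ZT-CPOA also uses more rounds than PR-CPOA.

## V. Related Work

The problem and the use of proxies come from [1], [2]. Other privacy mechanisms perturb the objectives, either at a cost in accuracy [9] or with noise that cancels in the sum [10]. The latter protect a local objective only up to what the sum reveals. Unavoidable leakage for nonlinear aggregates such as the median is studied in [11].

The bit complexity of convex optimization goes back to Tsitsiklis and Luo [12]. Alistarh and Korhonen [13] give randomized lower bounds, which in one dimension have order $\log(1/\epsilon)$ for quadratics. Their nonconvex bound encodes set disjointness in Lipschitz bumps, which are unavailable in $\mathcal A_\rho$. Lower bounds for solving a shared polynomial equation [14] and for recognizing semialgebraic sets [15] count real-valued messages, rather than bits or information.

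Our algorithm borrows fingerprinting from [7] and best-first search from [16]. Combining subdivision, dominance tests for Taylor coefficients, and Newton steps toward clusters is established practice in root finding [17], [18]. The new ingredients are the accounting of one published bit per bit of location and the energy bound on the total.

The problem in Lemma 4 is a form of half-plane membership. Its randomized complexity is known up to constant factors through discrepancy [19], [20]; see [21] for the contrasting case of point-line incidence. Braverman and Weinstein [22] showed that discrepancy bounds information cost up to a constant factor. We need leading constant one, and obtain it from an $L^2$ estimate. The direct-sum step in Appendix E follows [5], [6], [23]. The pairing of scales is what makes that step applicable to coupled minima.

## VI. Conclusion

Global optimization of analytic univariate objectives requires disclosing one eighth of a Chebyshev proxy per agent, and this amount suffices. The same configuration of about $L/(4\lambda)$ nearly tied minima governs both bounds. Two questions remain open. One is the full region of achievable pairs $(\Lambda_1,\Lambda_2)$, for which we have determined the least sum and the symmetric point. The other is the corresponding fraction for multivariate objectives.

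## Appendix

Auxiliary symbols are local to each part.

### A. Proof of Lemma 1

(a) Let $W=L^3$ and $n_e=\sum_i\lfloor2^{-e}v_i/N\rfloor$, so that $|n_e-2^{-e}v|<N$. Call $e$ *large* if $|n_e|\le2N$. If $e$ is large, then $|v|\le3N2^e$. If it is not, then $|v|>N2^e$. The exponent $W$ is large.

For $-2W\le e\le W$, test largeness by computing $n_e$ modulo a random prime among the first $L^{10}$ primes. A nonzero difference $n_e-n'$ with $|n'|\le2N$ has $O(W)$ prime factors. The test therefore costs $O(\log L)$ bits and errs with probability $O(L^{-7})$.

If $-2W$ is large, return 0. Otherwise, bisection finds $e$ such that $e$ is not large and $e+1$ is large. This does not require monotonicity. Now $|n_{e-n}|\le7N2^n$, so one query modulo $16N2^n$ determines $n_{e-n}$. Return $2^{e-n}n_{e-n}$. Its error is at most $N2^{e-n}\le2^{-n}|v|$.

(b) Put $e=\lceil\sqrt\ell\rceil$, $\bar v=\mathrm{Est}(v,e+4)$, and $w_0=0$. Perform $\lceil\ell/e\rceil+1$ updates

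$$w_{j+1}=w_j+\mathrm{Est}(u-w_jv,e+4)/\bar v.$$

Stop without a value if $\bar v=0$ or some $|w_j|>3R$. Under the hypotheses,

$$|w_{j+1}-u/v|\le2^{-e}|w_j-u/v|+2\tau\epsilon^{-2}.$$

The stated accuracy and cost follow. ∎

### B. Proof of Lemma 2

Let $g(w)=-\log|\tanh(\pi w/4h)|$. For real $x$, the map $z\mapsto\tanh(\pi(z-x)/4h)$ takes the strip $|\operatorname{Im}z|<h$ conformally onto the unit disc and sends $x$ to 0. We have $\Psi(x)\ge\epsilon$, and $|\Psi|\le4m+3$ in the strip. Jensen's inequality gives

$$\sum_{\Psi(z)=0,\ |\operatorname{Im}z|<h}g(z-x)\le L+O(\log L).\tag{3}$$

All terms are nonnegative, and $g(w)=\log(1/|w|)+O(1)$ for $|w|\le h/2$. Applying (3) to a conjugate pair gives $|\operatorname{Im}z|\ge\epsilon$. It also shows that at most $(2+o(1))L^{0.1}\le D$ zeros lie within $2y_0$ of $x$.

For real $u$ and small real $v$, the addition formula gives $|\tanh(u+iv)|\le\tanh(|u|+2|v|)$. Hence

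$$g(x+iy)\ge g_*(x):=g(|x|+2L^{-2})\qquad(|y|\le y_0).$$

The function $g_*$ is even, and it is convex and decreasing to zero on $(0,\infty)$. By Pólya's criterion, its Fourier transform is nonnegative. Also $g_*(0)=O(\log L)$. Since $\int_0^\infty-\ln\tanh u\,du=\pi^2/8$, we have $\int_{\mathbb R}g_*=\pi\lambda-O(L^{-2}\log L)$.

The periodization $G(x)=\sum_lg_*(x+2\pi l)$ therefore has nonnegative Fourier coefficients and mean $\lambda/2-O(L^{-2}\log L)$. For any $n\le m$ real points,

$$\sum_{i,j}G(x_i-x_j)\ge n^2\lambda/2-O(\log L).\tag{4}$$

Let $x_j+iy_j$, $1\le j\le n$, be the zeros with $-\pi<x_j\le\pi$ and $0<y_j\le y_0$. Then $n\le m$. Apply (3) at $x_j$, retaining these zeros, their conjugates, and all their translates by $2\pi\mathbb Z$. Treating the pair $x_j\pm iy_j$ separately gives

$$2\log(1/y_j)+2\sum_iG(x_i-x_j)\le L+O(\log L).$$

Sum over $j$ and use (4):

$$\sum_j\log\frac1{y_j}\le\frac{nL-n^2\lambda}2+O(L\log L)\le\frac{L^2}{8\lambda}+O(L\log L).$$

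The zero set is invariant under $z\mapsto-\bar z$, so the zeros with $0<x_j<\pi$ contribute at most half of this sum. The other members of $\mathcal Z$ lie within $2y_0$ of $0$ or $\pi$, and they contribute at most $2DL$. ∎

### C. Proof of Theorem 3

Let $G$ be a trigonometric polynomial with $2m$ zeros $z_j$ per period, so that $G(\theta)$ is a constant times $\prod_j\sin((\theta-z_j)/2)$. For real $c$, let $d_j=\operatorname{dist}(c,z_j+2\pi\mathbb Z)$. If $G(c)\ne0$, then

$$\frac{G(c+u)}{G(c)}=\prod_j\Big(\cos\frac u2+\cot\frac{c-z_j}2\,\sin\frac u2\Big).$$

Majorizing the power series of each factor gives, for an absolute constant $C$,

$$\sum_{n\ge1}\frac{|G^{(n)}(c)|}{n!}r^n\le|G(c)|\Big[\exp\Big(Cr\sum_j(1+1/d_j)\Big)-1\Big].\tag{5}$$

Because the cost is capped, there are $O(L^2)$ calls of Est. With probability $1-O(L^{-4})$, none fails. We assume this below.

• *Step 1: Coarse localization.* If $F'$ vanishes in the tested interval, then $|g_0|\le\sum_{n\ge1}2^{-n}|g_n|\le\max_{n\ge1}|g_n|$. A random signed sum has modulus at least this maximum with probability at least $1/2$, and in that case the test passes. So, except with probability $O(L^{-8})$, no critical point in $[0,\pi]$ is lost. We assume this as well.

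Conversely, passing implies $|g_0|\le9\sum_{n\ge1}|g_n|+16\tau$. Take $G=F'$. If all $d_j>r$, then the known leading coefficient gives $|g_0|\ge2^{-O(ms_0)}\ge32\tau$, and we can apply (5). Whether or not all $d_j>r$, a passing interval thus satisfies

$$\sum_j\min\{1,r+r/d_j\}\ge c_0$$

for an absolute constant $c_0>0$.

If $r\ge c_0/(8m)$, there are only $O(m)$ intervals of radius $r$. Otherwise, the terms with $r/d_j<c_0/(8m)$ contribute at most $c_0/2$. For each $j$, the remaining terms sum to $O(\log m)$ over all centers, since the centers are $2r$ apart. Hence $O(m\log m)$ intervals pass at each level. The stage costs $O(L^{1.9}\log^4L)$.

• *Step 2: Accuracy.* For a node $(c,s)$, write $r=r_s$, $r'=r_{s+1}$, $R=R_s$, and $\sigma=\sum_{n\ge1}|a_n(c)|r^n$. By (1), $\sigma\le M\le3\sigma+2\epsilon^3$. Thus the key is a lower bound for $F$ on the node's interval. An expanded node has $\sigma\ge M/4>\epsilon/16$.

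We claim that the children of an expanded node cover all critical points in $[c-R,c+R]$.

For a Newton step, (1) and (2) imply

$$d|a_d(c')|>\sum_{n\ne d}n|a_n(c')|u^{n-d}$$

at $u=r'$ and $u=2R$. The right side is convex in $\log u$, so the inequality holds between these values. Hence $F'(\theta)\ne0$ for $r'\le|\theta-c'|\le2R$.

For a splitting step, let $\|g\|_1$ be the sum of the moduli of the coefficients. Then $\|g\|_1\ge\epsilon/40$, and for $|u|\le1$,

$$|RF'(c+Ru)-g(u)|\le2^{1-3bD}\|g\|_1+\epsilon^3<2^{-2bD}\|g\|_1.$$

Put $t=r'/R$. If $|u-u_j|\ge t$ for every root, then $|u-u_j|\ge(t/3)(1+|u_j|)$. This gives $|g(u)|\ge(t/3)^D\|g\|_1\ge2^{-2bD}\|g\|_1$, so $F'(c+Ru)\ne0$. The claim follows.

Let $\theta^*\in[0,\pi]$ minimize $F$. It is a critical point. At the start of any iteration, consider a node of largest $s$ among those created so far that cover $\theta^*$. Had it been expanded or discarded, the claim would provide a covering node with larger $s$. So it is still in the queue.

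Every selected node therefore has key at most $F^*$, and

$$F(c)-F^*\le M+\epsilon^2.\tag{6}$$

In particular, the output is $\epsilon$-optimal for $f$.

• *Step 3: Number of expansions.* For an expanded node, (6) gives $\Psi(c)\le6M\le24\sigma$. By (5), $\Psi$ has a zero within $O(mr)$ of $c$. Assign to the node a zero $z$ with $\operatorname{Im}z>0$ and $|z-c|\le L^2r_s$.

Centers stay within $O(L^2r_0)$ of $[0,\pi]$, so $z\in\mathcal Z$. By rule 2, expanded nodes with the same $s$ receive distinct zeros. A zero is assigned only at levels with $L^2r_s\ge\operatorname{Im}z$. Since $L^2r_0\le2^{-b}$, there are at most $\log(1/\operatorname{Im}z)/b$ such levels. By Lemma 2, the number of expansions is at most

$$\big(H_\epsilon/8+O(L^{1.1})\big)/b.\tag{7}$$

This also proves termination.

• *Step 4: Number of splitting steps.* Call an assigned pair $(z,s)$ *regular* if $\Psi$ has no zero $z'$ with $2^{-2b}r\le|z'-z|\le2^{2b}r$. For each $z$, at most $D$ zeros are relevant, and each spoils at most five levels. So there are at most $5mD$ irregular pairs. We show that the Newton step is accepted at a regular pair.

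Let $x=\operatorname{Re}z$, and let $d$ be the number of zeros within $2^{-2b}r$ of $z$. Regularity forces $\bar z$ to be one of them, so $2\le d\le D$. Divide $\Psi$ by the corresponding $d$ linear factors. On $|\theta-x|\le2L^4r$, the quotient has logarithmic derivative $O(m2^{-2b}/r)$. Writing $U$ for its value at $x$, we obtain

$$\Psi(\theta)=U(\theta-x)^d\Big[1+O\Big(L^52^{-2b}\max\Big\{1,\frac r{|\theta-x|}\Big\}\Big)\Big]\tag{8}$$

for $r'/2\le|\theta-x|\le2L^4r$. Since $\Psi(x+r')\ge\epsilon$, we have $|U|(r')^d\ge\epsilon/2$. The additive terms $\tau$ and $\epsilon^2$ are therefore negligible below.

Cauchy's estimate on $|\theta-c|=L^4r$ gives, for $n\ge1$,

$$a_n(c)=U\binom dn(c-x)^{d-n}+O\big(L^52^{-2b}|U|(L^4r)^{d-n}\big),$$

where the main term is zero for $n>d$. As $|c-x|\le L^2r$, the algorithm chooses this value of $d$, and

$$\frac{a_{d-1}(c)}{d\,a_d(c)}=c-x+O(L^92^{-2b}r).$$

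Lemma 1(b) applies, because $|U|\ge\epsilon/2$ and $L^2r\ge\operatorname{Im}z\ge\epsilon$. Hence $|c'-x|\le2r'/L$, and $|c'-c|\le R$.

On each circle $|\theta-c'|=u$ with $u\in\{r',2R\}$, (8) now reads $\Psi(\theta)=U(\theta-c')^d(1+O(D/L))$. Consequently $a_d(c')=U(1+o(1))$, while the sum in (2) is $O(D^3/L)|U|u^d=o(|U|u^d)$. So (2) holds.

• *Step 5: Total cost.* A Newton attempt costs $b+\tilde O(\sqrt b+D)$. By (7), all attempts together cost at most $H_\epsilon/8+\tilde O(L^{1.8})$. The splitting steps cost $O(mD\cdot bD^2)=O(L^{1.7})$. There are $O(L^{1.6})$ nodes, and each costs $\tilde O(D)$ for its weight and its queue operations. Adding Step 1 gives $B_\epsilon$.

Given the public coins and $f_{-i}$, the transcript is determined by the bits that agent $i$ publishes. Therefore $\Lambda_i\le B_\epsilon$. ∎

### D. Proof of Lemma 4

• *Step 1: An $L^2$ estimate.* Let $\varphi$ and $\psi$ be supported on the two marginal supports of $\mu_0$, and extend them to step functions on $\mathbb R^2$. Taking Fourier transforms in the second variable gives

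$$\mathbb E_\kappa[\varphi(\xi)\psi(\eta)]=q^{-3}\int e^{-2\pi i\nu\kappa}\iint e^{2\pi i\nu pz/q}\,\hat\varphi(p,\nu)\hat\psi(z,\nu)\,dp\,dz\,d\nu .$$

By Plancherel's theorem, the kernel $e^{2\pi i\nu pz/q}$ has norm $\sqrt{q/|\nu|}$ on $L^2(\mathbb R)$. Also $|1-e^{-2\pi i\nu K}|\le\sqrt{4\pi K|\nu|}$. The Cauchy–Schwarz inequality in $\nu$ yields

$$|(\mathbb E_0-\mathbb E_K)[\varphi\psi]|\le q^{-3}\sqrt{4\pi Kq}\,\|\varphi\|_{\ell^2}\|\psi\|_{\ell^2}.$$

Under $\mu_0$, the variable $\eta$ is uniform on $q^2$ values, and $\xi$ takes at most $2q^2$ values. Call $\xi$ *typical* if its probability is at least $1/(kq^2)$. Atypical values have total probability at most $2/k$. If $\varphi$ is supported on typical values, then

$$|(\mathbb E_0-\mathbb E_K)[\varphi\psi]|\le\sigma\sqrt{\mathbb E_0\varphi^2\;\mathbb E_0\psi^2},\qquad\sigma=\sqrt{4\pi Kk/q}.\tag{9}$$

• *Step 2: Passing to information.* Fix $o$ and omit it from the subscripts. Put $\bar\varphi(\eta)=\mathbb E_0[\varphi\mid\eta]$ and $\bar\psi(\xi)=\mathbb E_0[\psi\mid\xi]$. The sum of the two mutual informations is the expectation of

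$$\iota=\log\frac{\varphi(\xi)}{\bar\varphi(\eta)}+\log\frac{\psi(\eta)}{\bar\psi(\xi)}=\log\frac{\varphi(\xi)}{\bar\psi(\xi)}+\log\frac{\psi(\eta)}{\bar\varphi(\eta)}.$$

For $l\in\mathbb Z$, let $A_l$ be the set of typical $\xi$ with $2^l\le\varphi/\bar\psi<2^{l+1}$. Let $B_l$ be the set of $\eta$ with $2^l\le\psi/\bar\varphi<2^{l+1}$. Then

$$\mathbb E_0[\varphi^21_{A_l}]\le2^{l+1}\mathbb E_0[\varphi\bar\psi1_{A_l}]=2^{l+1}\Pr\nolimits_0\{O=o,\ \xi\in A_l\},$$

and the analogous bound holds for $B_l$.

Let $\vartheta=2\log(1/(k\sigma))=\Delta-O(\log k)$, and let $E_o=\bigcup_{l+l'\le\vartheta}A_l\times B_{l'}$. Apply (9) to each rectangle, use Cauchy–Schwarz along each line $l+l'=\text{const}$, and sum the geometric series. This gives

$$|(\mathbb E_0-\mathbb E_K)[\varphi\psi1_{E_o}]|\le7\sigma2^{\vartheta/2}\Pr\nolimits_0\{O=o\}=\tfrac7k\Pr\nolimits_0\{O=o\}.$$

Since $\varphi\psi\ge0$,

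$$\Pr\nolimits_0\{O=o\}-\Pr\nolimits_K\{O=o\}\le\Pr\nolimits_0\{O=o,\ (\xi,\eta)\notin E_o\}+\tfrac7k\Pr\nolimits_0\{O=o\}.$$

Outside $E_o$, almost surely either $\xi$ is atypical or $\iota>\vartheta$. Summing the positive parts over $o$ gives $d_{\rm TV}\le\Pr_0\{\iota>\vartheta\}+9/k$.

Each term in the first expression for $\iota$ is a log-likelihood ratio. Its negative part has expectation at most $\max_{0<x\le1}x\log(1/x)<1$. Hence $\mathbb E_0\iota\ge\vartheta(d_{\rm TV}-9/k)-2$, which proves the lemma. If $O$ includes continuous public coins, sums over $o$ become integrals against their law. ∎

### E. Proof of Theorem 5

Let $x_1,\dots,x_k$ be the zeros of $T_k$, and let $\ell_1,\dots,\ell_k$ be the Lagrange basis. Let $\mathcal P_n$ denote the real polynomials of degree less than $n$. We identify $P\in\mathcal P_k$ with its values $P_j=P(x_j)$ and write $|P|=\max_j|P_j|$, so that $\|P\|\le k|P|$. Floors act on these coordinates. Note that $q$ eventually exceeds every fixed power of $k$.

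• *Step 1: The prior.* Put $J=\lfloor L/(2\Delta)\rfloor-1$ and $\omega=q^{-J}\ge q\sqrt\epsilon$. Draw, independently and uniformly,

$$S-T_k\in[0,q^{-2})^k,\qquad R\in[0,\omega)^k,\qquad Z\in\mathcal C,$$

where $\mathcal C\subset\mathcal P_{2k}$ is the cube of polynomials with Chebyshev coefficients in $[-1,1]$. Set

$$\Phi=S^2/2+R,\qquad X=(\Phi+Z)/2,\qquad Y=(\Phi-Z)/2.$$

The two chosen agents hold $AX$ and $AY$, where $A=\rho^{-2k}/(2k)\ge\sqrt\epsilon/(2k)$. All other agents hold zero. Since $\|X\|,\|Y\|\le k+1$, these inputs lie in $\mathcal A_\rho$ with room to spare. An $\epsilon$-optimal point for $f$ is $\omega$-optimal for $X+Y$. The law of $(X,Y)$ is symmetric.

For every $S_1\in T_k+\mathcal P_k$, the map

$$(Q,R)\mapsto S_1Q+Q^2/2+R\tag{10}$$

is a bijection from $\mathcal P_k^2$ to $\mathcal P_{2k}$. Its Jacobian is a constant that does not depend on $S_1$. Indeed, the map is triangular in the monomial coefficients, taken from the highest degree downward. In particular, $X+Y$ determines $S$.

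For $s\ge2$, let $S^{(s)}=T_k+q^{-s}\lfloor q^s(S-T_k)\rfloor$, and define

$$I^X_s=I(\Pi;S^{(s+1)}\mid S^{(s)},Y),\qquad I^Y_s=I(\Pi;S^{(s+1)}\mid S^{(s)},X).$$

By the chain rule, $\sum_sI_s^X\le I(\Pi;X\mid Y)$ and $\sum_sI^Y_s\le I(\Pi;Y\mid X)$. We will prove that

$$I^X_s+I^Y_t\ge(1-\delta)k\Delta-O(k\log k)\tag{11}$$

whenever $s\ge2$, $t\ge s+2$, and $s+t=J-1$. By symmetry, the same bound holds for $I^Y_s+I^X_t$.

These are $J-O(1)$ inequalities, and no term occurs twice. Their right sides add up to $(1-\delta)kL/2-O(L^{3/2}\log L)$. Since $kL/2=H_\epsilon/4-O(L)$, the theorem follows from (11).

• *Step 2: Coordinates that separate the minima.* Fix $s$ and $t$ as in (11). Put

$$S_0=S^{(s)},\qquad S_1=S^{(t)},\qquad P=S_1-S_0,\qquad Q=S-S_1.$$

Then $S_0$, $P$, and $Q$ are independent. The variable $P$ is uniform on the grid $(q^{-t}\mathbb Z\cap[0,q^{-s}))^k$, and $Q$ is uniform on $[0,q^{-t})^k$. Division by $S_0$ defines $U,V,U',V'\in\mathcal P_k$ through

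$$X-S_1^2/2+T_k^2/4=S_0U+V,\qquad Y-T_k^2/4=S_0U'+V'.$$

Adding these identities gives

$$S_0(U+U')+V+V'=S_0Q+PQ+Q^2/2+R.\tag{12}$$

Fix $S_0$. By (10), every tuple $(P,U,V,U',V')$ with $P$ in the grid determines a triple $(Q,R,Z)$. All the changes of variables have constant Jacobians that do not depend on $P$. So the tuple is uniform, with respect to counting measure times Lebesgue measure, on the set $\Omega$ where $Q$, $R$, and $Z$ lie in their respective boxes.

We claim that every tuple with $P$ in the grid and $|U+U'|\le2q^{-t}$ satisfies

$$|Q-(U+U')|\le q^{-t-1},\qquad R_j=V_j+V'_j-P_j(U_j+U'_j)+O(k^{O(1)}\omega/q).\tag{13}$$

Let $\mathcal D:\mathcal P_{2k}\to\mathcal P_k$ take the quotient on division by $S_0$. Its norm is $k^{O(1)}$. To see this, first consider division of $G$ by $T_k$. The remainder is the interpolant $G_0$, and the quotient has values $(G-G_0)'(x_j)/T_k'(x_j)$, where $|T_k'(x_j)|\ge k$. This gives a polynomial bound, which persists under the perturbation $\|S_0-T_k\|\le kq^{-2}$.

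Taking quotients in (12) gives

$$Q=U+U'-\mathcal D(PQ+Q^2/2).$$

As a function of $Q$, the right side is a contraction of the ball $|Q|\le3q^{-t}$. By uniqueness in (10), $Q$ is its fixed point. Thus $|Q-U-U'|\le k^{O(1)}q^{-s-t}$.

Now evaluate (12) at $x_j$. Each of the terms $S_0(x_j)(U_j+U'_j-Q_j)$, $P_j(Q_j-U_j-U'_j)$, and $Q_j^2/2$ has modulus at most $k^{O(1)}q^{-s-t-2}=k^{O(1)}\omega/q$. This proves (13). The quotient identity also shows that $|U+U'|\le2q^{-t}$ throughout $\Omega$.

• *Step 3: Conditioning to an exact product law.* Put $\gamma=q^{-t}/k^2$ and $\omega'=\omega/k^2=q^{-s-1}\gamma$. Define

$$u=\gamma\lfloor U/\gamma\rfloor,\qquad u'=\gamma\lfloor U'/\gamma\rfloor,\qquad v'=q\omega'\lfloor V'/(q\omega')\rfloor,$$

and

$$p_j=q^{s+1}P_j,\quad z_j=\frac{q(U'_j-u'_j)}\gamma,\quad y_j=\frac{V_j'-v_j'}{\omega'},\quad a_j=\frac{V_j+v'_j-P_j(U_j+u'_j)}{\omega'}.$$

Then $p_j,z_j,y_j\in[0,q)$, and (13) becomes $R_j/\omega'=a_j+y_j-p_jz_j/q+o(1)$.

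Obtain $p_j^\circ,z_j^\circ,y_j^\circ$ by replacing the fractional parts of $p_j,z_j,y_j$ with fresh independent uniform variables. These variables are used only in the analysis. Set

$$n_j=\lfloor a_j\rfloor-\lfloor p^\circ_jz^\circ_j/q-y^\circ_j\rfloor,\qquad W=(S_0,u,u',v',n).$$

Whenever (13) holds, $|R_j/\omega'-n_j|\le5$. Call a value of $W$ *good* if the following conditions hold.

- For all $j$, $\gamma\le u_j+u'_j\le(k^2-3)\gamma$ and $6\le n_j\le k^2-6$.
- All Chebyshev coefficients of $2(S_0u'+v')$ have modulus at most $1-1/q$.

The coordinates $Q_j/\gamma$ and $R_j/\omega'$ are uniform on $[0,k^2)$. Moreover, if $Q$ and $R$ lie in their boxes, then $Z=\Phi-2Y$ differs from $-2(S_0u'+v')$ by at most $k^{O(1)}q^{-2}$. It follows that $W$ is good with probability $1-O(1/k)$.

The same estimates show that *every* tuple with $P$ in the grid that is consistent with a good value $w$ lies in $\Omega$. Conditioning on $W=w$ therefore imposes only the equations that define $w$.

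For fixed $P$ and $U$, the change from $V$ to $a$ is a translation followed by a fixed scaling. Hence, given $W=w$, the variables $P,U,z,y$, the fresh uniform variables, and the fractional part of $a$ are independent and uniform on their ranges. The integer part of $a$ is determined by the equation for $n$. In particular, the pairs

$$\xi_j=(\lfloor p_j\rfloor,\lfloor a_j\rfloor-n_j),\qquad\eta_j=(\lfloor z_j\rfloor,\lfloor y_j\rfloor)$$

are independent over $j$, each with law exactly $\mu_0$.

Let $\zeta$ consist of $U$ and the fractional parts of $p$ and $a$. Let $\zeta'$ consist of the fractional parts of $z$ and $y$. Given $w$, the variables $\zeta$, $\zeta'$, and $(\xi,\eta)$ are independent. Also, $(X,S_1)$ is in bijection with $(\xi,\zeta)$, and $Y$ is in bijection with $(\eta,\zeta')$. Treating $\zeta$ and $\zeta'$ as private coins, we see that the channel from $(\xi,\eta)$ to $\Pi$ has the rectangle property.

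• *Step 4: The protocol detects each shift.* Lowering the second coordinate of $\xi_j$ by $K$ subtracts $10k\omega\ell_j$ from $X$. The inputs remain admissible, and $X+Y$ becomes

$$\Phi_j=S^2/2+R-10k\omega\ell_j .$$

Since $\|S-T_k\|\le kq^{-2}$, the polynomial $S$ has a zero within $O(1/q)$ of $x_j$. At that zero $\ell_j\ge0.9$, because $\|\ell_j'\|\le k^3$. As $\|R\|\le k\omega$, we get $\min\Phi_j\le-8k\omega$.

A correct output thus satisfies $\Phi_j(\hat x)\le-7k\omega$. This forces $\ell_j(\hat x)\ge0.6$ and $S(\hat x)^2=O(k^2\omega)$. The second bound gives $|T_k(\hat x)|\le1/q$, so $\hat x$ is within $O(1/q)$ of a zero of $T_k$. By the first bound, that zero is $x_j$.

Let $E_j$ be the event that $x_j$ is the unique zero of $T_k$ nearest to $\hat x$. After shift $j$, this event has probability at least $1-\delta$. Without a shift, let its probability given $w$ be $e_j$. The events are disjoint, so $\sum_je_j\le1$.

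• *Step 5: Direct sum.* Continue to condition on a good $w$, and put $O_j=(\Pi,\xi_{<j},\eta_{>j})$. Given $(\xi_{<j},\eta_{>j})$, the variables $\xi_{>j}$ and $\eta_{<j}$ are independent. So the channel from $(\xi_j,\eta_j)$ to $O_j$ has the form required by Lemma 4. Step 4 gives $d_{\rm TV}\ge1-\delta-e_j$ for this channel.

By the chain rule and the independence of the pairs,

$$I(\Pi;\xi\mid\eta)=\sum_jI(\Pi;\xi_j\mid\xi_{<j},\eta)\ge\sum_jI(\Pi;\xi_j\mid\xi_{<j},\eta_{\ge j})=\sum_jI(O_j;\xi_j\mid\eta_j).$$

Expanding in the reverse order gives $I(\Pi;\eta\mid\xi)\ge\sum_jI(O_j;\eta_j\mid\xi_j)$. By Lemma 4, the two left sides add up to at least $(1-\delta)k\Delta-O(k\log k)$.

Conditioning further on $\zeta'$ in the first term, and on $\zeta$ in the second, cannot decrease them, since these variables are independent of $(\xi,\eta)$. Averaging over $W$ and using $\Delta=O(k)$, we obtain

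$$I(\Pi;\xi\mid Y,W)+I(\Pi;\eta\mid X,S_1,W)\ge(1-\delta)k\Delta-O(k\log k).\tag{14}$$

• *Step 6: Removing the conditioning.* Write $\mathsf H$ for Shannon entropy. The first term of (14) satisfies

$$I(\Pi;\xi\mid Y,W)\le I(\Pi;\xi,W\mid Y,S_0)\le I^X_s+\mathsf H(\xi,W\mid Y,S^{(s+1)}).$$

The pair $(Y,S^{(s+1)})$ determines $S_0,u',v',z,y$, and $\lfloor p\rfloor$. Given these, each $u_j$ and each $n_j$ has $O(k^2)$ possible values. The second coordinate of $\xi_j$ equals $\lfloor p_j^\circ z_j^\circ/q-y_j^\circ\rfloor$ and has $O(1)$ possible values. The entropy is therefore $O(k\log k)$.

Likewise, the second term satisfies

$$I(\Pi;\eta\mid X,S_1,W)\le I^Y_t+\mathsf H(\eta,W\mid X,S^{(t+1)}).$$

The pair $(X,S^{(t+1)})$ determines $S_0,P,U,V$, and $u$. It also determines $Q$ to within $q^{-t-1}$. By (13), it then determines $U'$ to within $O(q^{-t-1})$ and $V'$ to within $O(\omega)$.

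The pair $(u'_j,\lfloor z_j\rfloor)$ records $U'_j$ at resolution $q^{-t-1}/k^2$. The pair $(v'_j,\lfloor y_j\rfloor)$ records $V'_j$ at resolution $\omega/k^2$. Each pair thus has $O(k^2)$ possible values, as does $n_j$. This entropy is also $O(k\log k)$.

Substituting both bounds into (14) proves (11), and with it the theorem. ∎
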